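# The reach of elimination ideals for weak maximum likelihood thresholds of colored Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak maximum likelihood threshold of a colored Gaussian graphical model is the least number of observations for which the maximum likelihood estimator exists with positive probability. Homs, Kuznetsova and Stolz bound it from below by finding a polynomial in an elimination ideal that is positive on the cone of sufficient statistics. They search for one by testing generators for sum-of-squares (SOS) decompositions. Here, we study how far this method can go. We prove that it is complete when every element of the ideal is allowed: each valid lower bound has an SOS certificate. However, the search cannot be confined to minimal homogeneous generators or reduced Gröbner bases. We construct graphs on $m=2s^2$ vertices with weak threshold $s$ for which all these polynomials change sign, at every sample size. We also give a graph on 16 vertices whose ideal for one observation is generated by a positive quadric, no odd power of which is SOS in Cholesky coordinates. Finally, for each fixed sample size, the least degree of a positive element of the ideal is $2^{\Theta(m)}$ in the worst case.

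## 1 Introduction

A Gaussian graphical model prescribes zeros in the inverse of a covariance matrix. *Colored Gaussian graphical models*, due to Højsgaard and Lauritzen [11], also prescribe equalities among its entries. With fewer observations than variables, the maximum likelihood estimator (MLE) may fail to exist. The *weak maximum likelihood threshold* $\mathrm{wmlt}(G)$ of a colored graph $G$ is the sample size below which it never exists.

For uncolored graphs, the clique number is a lower bound on this threshold [5]. Further results come from graph colorings [9] and rigidity theory [1]. Uhler [16] introduced the elimination ideal $I_{G,n}$ of relations among the sufficient statistics of $n$ observations. She proved that the MLE exists almost surely if $I_{G,n}=0$, and the converse is known to fail [3]. She also noted that nonzero ideals are harder to interpret, because their varieties can cross the cone of sufficient statistics.

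Homs, Kuznetsova and Stolz [12] use the same ideal to prove nonexistence. If some element of $I_{G,n}$ has no zero on the cone, then $\mathrm{wmlt}(G)>n$ [12, Lemma 3.11]. Their Algorithm 1 discards the generators that change sign, and tries to write the others as sums of squares in the entries of a Cholesky factor. This settles the colored 4-cycles whose nonexistence was left open in [16].

Here, we ask which lower bounds can be proved in this way, and in what degree. Our contributions are the following.

- **A converse (Theorem 3.1).** If $\mathrm{wmlt}(G)>n$, then no complex zero of $I_{G,n}$ has its real part in the cone. Consequently, some element of the ideal has an SOS certificate of the form used in [12]. If the ideal is principal, its generator is hyperbolic.
- **An unbounded gap for the sign test (Theorem 4.3).** For $k\ge1$ and $s\geq 2$, we construct a graph on $m=2ks^2$ vertices with weak threshold $ks$. Minimal homogeneous generators and reduced Gröbner basis elements certify no lower bound above $k$. The algorithm can therefore lose a factor $\sqrt{m/2}$, or an additive term $m/8$.
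- **A failure of the SOS test (Theorem 4.5).** The algorithm can fail even when $I_{G,1}$ is generated by one quadric that is positive on the cone.
- **Exponential degree (Theorem 4.6).** For fixed $n$, the least degree of a positive element of $I_{G,n}$ is $2^{\Theta(m)}$ in the worst case over graphs with at most $m$ vertices and $\mathrm{wmlt}(G)>n$.

The converse also covers uncolored graphs, whereas the three constructions use colors. A colored 6-cycle serves as a first example of the sign obstruction. No proof relies on machine computation.

## 2 Geometry of MLE existence and elimination ideals

In this section, we fix notation and recall the facts that we need from [12].

### 2.1 Sufficient statistics and stresses

Let $G$ be a graph on $m$ vertices whose vertices and edges are partitioned into $d$ color classes. No class contains both a vertex and an edge. Let $K_1,\dots,K_d\in\mathrm{Sym}(m)$ be the $0/1$ indicator matrices of the classes, and let $\mathcal L_G$ be their span. The model consists of the centered Gaussian distributions with inverse covariance in $\mathcal L_G\cap\mathrm{PD}(m)$. Put
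$$\pi_G(S)=(\langle S,K_1\rangle,\dots,\langle S,K_d\rangle),\qquad \mathcal C_G=\pi_G(\mathrm{PD}(m)).$$
The *cone of sufficient statistics* $\mathcal C_G$ is open and convex, and its closure is $\pi_G(\mathrm{PSD}(m))$. For an $m\times n$ matrix $X$ of observations, write $\varphi(X)=\pi_G(XX^t)$.

**Definition 2.1.** A *PSD stress* of $X\in\mathbb R^{m\times n}$ is a matrix $K\in\mathcal L_G\cap\mathrm{PSD}(m)$ with $KX=0$.

The name comes from rigidity theory [1]. We use the following facts from [12, Lemma 2.10 and Theorem 3.4].

> **MLE existence via stresses**
>
> - The MLE exists for $X$ $\iff$ $\varphi(X)\in\mathcal C_G$ $\iff$ $X$ has no nonzero PSD stress.
> - $\mathrm{wmlt}(G)>n$ $\iff$ every $X\in\mathbb R^{m\times n}$ has a nonzero PSD stress.

Since $\varphi^{-1}(\mathcal C_G)$ is open, it suffices to check the last condition on a dense set of matrices $X$.

### 2.2 Certificates in the elimination ideal

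The *elimination ideal* $I_{G,n}\subset\mathbb R[t_1,\dots,t_d]$ consists of the polynomials $f$ for which $f(\varphi(X))$ vanishes identically on $m\times n$ matrices. It is homogeneous. Its complex zero set $V_{G,n}\subset\mathbb C^d$ is the Zariski closure of $\varphi(\mathbb C^{m\times n})$, and is irreducible. The image of $\varphi$ is constructible, so it is also dense in $V_{G,n}$ for the Euclidean topology.

**Definition 2.2.** A *certificate* is an element of $I_{G,n}$ that is positive on $\mathcal C_G$. Let $L=(l_{ij})$ be a lower triangular matrix of indeterminates. An *SOS certificate* is an $f\in I_{G,n}$ such that
$$f(\pi_G(LL^t))=\mu^2+\sigma,$$
where $\mu$ is a monomial in $l_{11},\dots,l_{mm}$ and $\sigma$ is a sum of squares of real polynomials.

By Cholesky factorization, an SOS certificate is a certificate. The certificates in [12, Examples 3.13 and 3.14] have this form. A certificate vanishes at every $\varphi(X)$, so it proves $\mathrm{wmlt}(G)>n$.

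## 3 Completeness of elimination certificates

### 3.1 From real observations to complex varieties

The variety $V_{G,n}$ contains statistics of indefinite and complex matrices, together with their limits. We show that these additional points cannot enter the cone unless some real sample does.

**Theorem 3.1.** *Let $G$ be a colored graph on $m$ vertices and let $n\ge1$. The following are equivalent.*

1. $\mathrm{wmlt}(G)>n$.
2. *No point of $V_{G,n}$ has its real part in $\mathcal C_G$.*
3. *$I_{G,n}$ contains a certificate of degree at most $2^{mn+1}$.*
4. *$I_{G,n}$ contains an SOS certificate.*

*Proof.* We have seen that (3) and (4) each imply (1).

(1)$\Rightarrow$(2). Suppose that some point of $V_{G,n}$ has real part in $\mathcal C_G$. By openness and density, we may take it to be $\varphi(A+\mathrm iB)$ with $A,B\in\mathbb R^{m\times n}$. Its real part is $\varphi(A)-\varphi(B)$, which therefore equals $\pi_G(\Sigma)$ for some $\Sigma\in\mathrm{PD}(m)$. Then
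$$\varphi(A)=\pi_G(\Sigma+BB^t)\in\mathcal C_G,$$
so the MLE exists for $A$.

(2)$\Rightarrow$(3). Let $r=\dim V_{G,n}\le mn$ and $\delta=\deg V_{G,n}$. A generic affine space of codimension $r$ meets $V_{G,n}$ in $\delta$ points, all in the image of $\varphi$. Its preimage has at least $\delta$ irreducible components and is defined by $r$ equations of degree at most two. Bézout's inequality gives $\delta\le2^r$.

An affine variety of degree $\delta$ is the common zero set of polynomials of degree at most $\delta$ [10, Proposition 3]. Since $\varphi$ has real coefficients, the real and imaginary parts $f_1,\dots,f_q$ of these polynomials lie in $I_{G,n}$. By (2), they have no common zero in $\mathcal C_G$. Hence $\sum f_i^2$ is a certificate.

(2)$\Rightarrow$(4). With the same $f_i$, put $F_i=f_i(\pi_G(LL^t))$. The monomial $\det L$ vanishes at all real common zeros of the $F_i$. By the real Nullstellensatz [4, Section 4.1], there are $M\ge1$, polynomials $a_i$ and a sum of squares $\sigma$ with
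$$(\det L)^{2M}+\sigma=\sum_i a_iF_i .$$
Squaring and applying Lagrange's identity, we find that
$$\Big(\sum a_i^2\Big)\Big(\sum F_i^2\Big)-(\det L)^{4M}\quad\text{is SOS.}\tag{1}$$

It remains to replace $\sum a_i^2$ by a polynomial in the sufficient statistics. Let $y$ be the vector of monomials in the $l_{ij}$ of degree at most $D=\max\deg a_i$. Then $\sum a_i^2=y^tAy$ for a symmetric matrix $A$. Also $(1+\sum l_{ij}^2)^D=y^tBy$ for a diagonal matrix $B$ with positive diagonal. Choose $c>0$ with $cB-A$ positive semidefinite, so that $c(1+\sum l_{ij}^2)^D-\sum a_i^2$ is SOS.

Let $\tau$ be the sum of the variables $t_i$ that belong to vertex colors. Then $\tau(\pi_G(LL^t))=\sum l_{ij}^2$. By equation (1), $c(1+\tau)^D\sum f_i^2$ is an SOS certificate. $\square$

For hypersurfaces, condition (2) is conic stability in the sense of [13], up to multiplication by $\mathrm i$. Recall that a form $f$ is *hyperbolic* with respect to $e$ if $f(e)\ne0$ and $\lambda\mapsto f(u+\lambda e)$ has only real roots for every real $u$.

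**Corollary 3.2.** *Suppose that $I_{G,n}=(f)$ with $f\neq0$. Then $\mathrm{wmlt}(G)>n$ if and only if $f$ is hyperbolic with respect to every point of $\mathcal C_G$.*

*Proof.* As $f$ is homogeneous, condition (2) says that $f(u+\mathrm ie)\ne0$ for all $u\in\mathbb R^d$ and $e\in\mathcal C_G$. Since $f$ is real and $\mathcal C_G$ is a cone, this is the stated hyperbolicity. $\square$

### 3.2 Generators of constant sign

Any element of an ideal can be added to a list of generators. To analyze [12, Algorithm 1], we therefore specify the irredundant lists that elimination produces.

**Definition 3.3.** An *essential generator* of $I_{G,n}$ is an element of some minimal homogeneous generating set, or of the reduced Gröbner basis for some monomial order.

**Definition 3.4.** A *stress field for $n$ observations* is a polynomial map $K:\mathbb R^{m\times n}\to\mathcal L_G$ such that $K(X)$ is a PSD stress of $X$ for every $X$.

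**Proposition 3.5.** *If an essential generator of $I_{G,n}$ does not take both signs on $\mathcal C_G$, then $G$ has a nonzero stress field for $n$ observations. In particular, $\mathrm{wmlt}(G)>n$.*

*Proof.* Up to sign, the generator $f$ is nonnegative on $\mathcal C_G$ and hence on its closure. Define
$$K(X)=\sum_{i=1}^d(\partial_if)(\varphi(X))\,K_i .$$
Differentiating $f(\varphi(X+\varepsilon Y))=0$ at $\varepsilon=0$ gives $\mathrm{tr}(Y^tK(X)X)=0$ for all $Y$. Thus $K(X)X=0$. For $y\in\mathbb R^m$, the function $\varepsilon\mapsto f(\pi_G(XX^t+\varepsilon yy^t))$ vanishes at zero and is nonnegative for $\varepsilon\ge0$. Thus $y^tK(X)y\ge0$.

Suppose that $K\equiv0$, which means that all $\partial_if$ lie in $I_{G,n}$. If $f$ is a minimal homogeneous generator, Euler's identity writes $f$ as a combination of elements of the ideal of smaller degree, a contradiction. If $f$ lies in a reduced Gröbner basis, choose $t_i$ dividing its leading monomial. The leading monomial of $\partial_if$ then properly divides that of $f$, which is again a contradiction.

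Hence $K(X)\ne0$ on a dense set, and $\mathrm{wmlt}(G)>n$. $\square$

**Remark 3.6.** For essential generators, any SOS decomposition therefore proves the lower bound. The further check of strict positivity in [12, Remark 3.12] can be omitted. The two ingredients of the proof are familiar from other settings: normals to the image of $\varphi$ give stresses, as in rigidity theory [6], and the use of Euler's identity is standard for symbolic squares [7].

## 4 Obstructions to the sum-of-squares algorithm

We now examine the sign test, the SOS test and the degree of the ideal in turn.

### 4.1 Graphs whose essential generators all change sign

By Proposition 3.5, the sign test rejects every essential generator if nonzero PSD stresses cannot be selected polynomially. We begin with a small case.

**Example 4.1.** Subdivide each edge $ij$ of the triangle on $\{1,2,3\}$ by a vertex $w_{ij}$. Give the six vertices different colors, and let the two edges at each $w_{ij}$ form a color class. Let $x\in\mathbb R^6$ be generic.

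Some pair $i,j\in\{1,2,3\}$ has $x_ix_j>0$. With $w=w_{ij}$, the matrix
$$\sum_{l\in\{i,j\}}|x_l|^{-1}(x_we_l-x_le_w)(x_we_l-x_le_w)^t$$
is a nonzero PSD stress of $x$. Hence $\mathrm{wmlt}(G)\ge2$.

Now let $x_1,x_2>0>x_3$, and let $K$ be any PSD stress of $x$. Since $Kx=0$,
$$y^tKy=-\sum_{uv\in E}K_{uv}x_ux_v\,(y_u/x_u-y_v/x_v)^2 .$$
Take $y_3=x_3$ and $y_{w_{i3}}=x_{w_{i3}}x_3/(x_i+x_3)$ for $i=1,2$, with all other entries zero. Using the rows $w_{13}$ and $w_{23}$ of $Kx=0$, we get
$$0\le y^tKy=\sum_{i=1}^2K_{w_{i3}w_{i3}}\frac{x_{w_{i3}}^2\,x_ix_3}{(x_i+x_3)^2}.$$
Both diagonal entries in this sum must vanish. By symmetry, each entry $K_{w_{ij}w_{ij}}$ of a stress field vanishes on an open set, and so identically. The field is then diagonal, and $K(x)x=0$ makes it zero. Thus every essential generator of $I_{G,1}$ changes sign on $\mathcal C_G$.

To obtain a large gap, we replace the pigeonhole principle by the existence of real zeros of cubic forms.

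**Definition 4.2.** Let $k\ge1$, $s\ge2$ and $N=ks$. Partition $[N]$ into groups $B_1,\dots,B_k$ of size $s$. Let $P$ be the set of ordered pairs $ij$ with $i$ and $j$ in the same group, allowing $i=j$. Put $a(ij)=2e_i+e_j\in\mathbb N^N$.

The colored graph $G_{k,s}$ is the complete graph on $P\times\{+,-\}$. The vertices $(p,+)$ and $(p,-)$ have vertex color $p$. An edge between $(p,\cdot)$ and $(q,\cdot)$ has edge color $a(p)+a(q)$.

**Theorem 4.3.** *The graph $G=G_{k,s}$ has $2ks^2$ vertices and $\mathrm{wmlt}(G)=ks$. For every $n\ge k$, every essential generator of $I_{G,n}$ takes both signs on $\mathcal C_G$.*

*Proof.* The elements of $\mathcal L_G$ are the matrices
$$K=H\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+\Delta\otimes I_2,$$
where $\Delta$ is diagonal and $H_{p,q}$ depends only on $a(p)+a(q)$. Let $X^+$ and $X^-$ be the $P\times n$ matrices obtained by adding and subtracting the rows $(p,+)$ and $(p,-)$ of $X$. Then $K$ is orthogonally similar to $(2H+\Delta)\oplus\Delta$, and $KX=0$ means
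$$(2H+\Delta)X^+=0,\qquad\Delta X^-=0.$$
For $i\ne j$ in the same group, the coloring gives
$$H_{ij,ij}=H_{ii,ji},\qquad H_{ii,jj}=H_{ij,ji}.\tag{2}$$

*The threshold.* Let $X$ have $N-1$ columns. The cubic forms $\sum_pX^+_{p,b}z^{a(p)}$, for $b\in[N-1]$, define a continuous odd map $S^{N-1}\to\mathbb R^{N-1}$. By the Borsuk–Ulam theorem, it has a zero $z$. The vector $v=(z^{a(p)})_{p\in P}$ is nonzero, because its entries include all $z_i^3$. Taking $H=vv^t$ and $\Delta=0$ gives a nonzero PSD stress. So $\mathrm{wmlt}(G)\ge N$.

For $N$ observations, let the $i$th column of $X^+$ be $e_{ii}$, and let all entries of $X^-$ equal one. A PSD stress has $\Delta=0$, and the rows $ii$ of $H$ vanish. By (2), the whole diagonal of $H$ vanishes, so $H=0$. Thus $\mathrm{wmlt}(G)=N$.

*Leading exponents of a stress field.* Let $n\ge k$. By Proposition 3.5, it suffices to show that every stress field is zero. The polynomial identity $\Delta X^-=0$ forces $\Delta\equiv0$. So $H$ is a matrix of polynomials in the entries of $X^\pm$, it is positive semidefinite at all real points, and $HX^+=0$. Assume that $H\not\equiv0$.

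For $i\in B_b$, let $y_i$ be the variable $X^+_{ii,b}$. Choose a lexicographic monomial order in which $y_1,\dots,y_N$ are larger than all other variables. Write $\nu(h)\in\mathbb N^{mn}$ for the exponent of the leading monomial of $h$, with $\nu(0)=-\infty$. Exponents are compared lexicographically. Set $\nu_p=\nu(H_{p,p})$ and $\omega_i=\nu(y_i)$.

The inequality $H_{p,q}^2\le H_{p,p}H_{q,q}$ holds at all real points. Substitute $\lambda^{w_1},\lambda^{w_2},\dots$ for the variables in decreasing order, with $w_1\gg w_2\gg\dots>0$, and let $\lambda\to\infty$. Leading terms dominate, so
$$2\nu(H_{p,q})\le\nu_p+\nu_q.\tag{3}$$
For $i\ne j$ in the same group, (2) and (3) give $2\nu_{ij}\le\nu_{ii}+\nu_{ji}$ and $2\nu_{ji}\le\nu_{jj}+\nu_{ij}$. Therefore
$$3\nu_{ij}\le2\nu_{ii}+\nu_{jj}\qquad\text{for all }ij\in P.\tag{4}$$
In particular, some $\nu_{ii}$ is finite. Choose $i$ that maximizes $\nu_{ii}+2\omega_i$. Call the maximum $\mu$, and let $B_b$ be the group of $i$.

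*Cancellation.* In the identity $\sum_qH_{ii,q}X^+_{q,b}=0$, the leading monomial of the term $q=ii$ must cancel. Hence there is $q=jl\ne ii$ such that, with $\omega=\nu(X^+_{q,b})$,
$$\nu(H_{ii,q})+\omega\ge\nu_{ii}+\omega_i.\tag{5}$$
By (3), this implies $\nu_q+2\omega\ge\mu$. If $X^+_{q,b}$ were not among $y_1,\dots,y_N$, then $\omega<\omega_j$ and $\omega<\omega_l$. Then (4) would give
$$3(\nu_q+2\omega)<2(\nu_{jj}+2\omega_j)+(\nu_{ll}+2\omega_l)\le3\mu,$$
a contradiction. So $q=jj$ for some $j\in B_b\setminus\{i\}$, and
$$\nu_{jj}+2\omega_j=\nu_{ii}+2\omega_i.\tag{6}$$

Now (5) and (6) give $2\nu(H_{ii,jj})\ge\nu_{ii}+\nu_{jj}$. By the second identity in (2) and by (3),
$$\nu_{ij}+\nu_{ji}\ge\nu_{ii}+\nu_{jj}.$$
Adding (4) for $ij$ and for $ji$ gives the reverse inequality. So (4) is an equality for $ij$, and by (6),
$$3\nu_{ij}=3\nu_{ii}+2\omega_i-2\omega_j.$$
The $y_i$-coordinate is divisible by $3$ on the left and congruent to $2$ modulo $3$ on the right. This contradiction shows that $H\equiv0$. $\square$

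**Remark 4.4.** On $G_{k,s}$, an essential generator can be a certificate only for $n\le k-1$, so it proves at most $\mathrm{wmlt}\ge k$.

- For $k=1$, only the trivial bound $1$ is obtained, while the weak threshold is $\sqrt{m/2}$.
- For $s=2$, the bound obtained is at least $m/8$ below the weak threshold.

Passing to a graph $G'$ with $\mathcal L_{G'}\subset\mathcal L_G$, as in the proof of [12, Proposition 3.15], does not help. A stress field of $G'$ is also a stress field of $G$.

### 4.2 A positive generator that is not a sum of squares

If $I_{G,n}=(f)\neq0$, then Theorem 3.1 and Proposition 3.5 show that $\mathrm{wmlt}(G)>n$ exactly when $f$ does not change sign on $\mathcal C_G$. We show that the SOS test can still fail in this case.

Let $Q=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}\subset\mathbb H$ be the quaternion group. The graph $G_Q$ has vertices $a_g$ and $b_g$ for $g\in Q$, and the following twelve color classes.

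| Color class | Statistic |
|---|---|
| all vertices $a_g$ | $t_a$ |
| all vertices $b_g$ | $t_b$ |
| all edges $a_ga_{-g}$ | $t_a'$ |
| all edges $b_gb_{-g}$ | $t_b'$ |
| for each $c\in Q$, all edges $a_gb_{gc}$ | $t_c$ |

**Theorem 4.5.** *The ideal $I_{G_Q,1}$ is generated by*
$$f=(t_a-t_a')(t_b-t_b')-\tfrac14\sum_{c\in\{1,\mathbf i,\mathbf j,\mathbf k\}}(t_c-t_{-c})^2 .$$
*This quadric is positive on $\mathcal C_{G_Q}$. For every ordering of the vertices and every odd $e\ge1$, the polynomial $f(\pi_{G_Q}(LL^t))^e$ is not a sum of squares.*

The graph is designed to produce the quaternionic Cauchy–Schwarz form. Ge and Tang [8] proved that this form is not SOS; see also [14]. Our argument treats all odd powers by using orders of vanishing, as in [2].

*Proof.* *The ideal.* For $x\in\mathbb R^{16}$, define quaternions $u=\sum_gx_{a_g}g$ and $v=\sum_gx_{b_g}g$. For each of the four characters $\chi:Q\to\{\pm1\}$, put $u_\chi=\sum_g\chi(g)x_{a_g}$ and $v_\chi=\sum_g\chi(g)x_{b_g}$. These are linear coordinates on $\mathbb R^{16}\cong\mathbb H^2\times\mathbb R^8$. Set
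$$\alpha=t_a-t'_a,\qquad\beta=t_b-t'_b,\qquad\gamma=\tfrac12\sum_{c\in Q} t_c\,c\in\mathbb H,$$
so that $f=\alpha\beta-|\gamma|^2$. At $t=\varphi(x)$, expansion gives
$$\alpha=|u|^2,\qquad\beta=|v|^2,\qquad\gamma=\bar uv,\tag{7}$$
$$4(t_a+t'_a)=\sum_\chi u_\chi^2,\qquad4(t_b+t'_b)=\sum_\chi v_\chi^2,\qquad\tfrac12\sum_c\chi(c)t_c=u_\chi v_\chi.\tag{8}$$
The left sides form twelve independent real linear coordinates, and (7) and (8) depend on disjoint sets of variables.

The image of (7) lies in $\{f=0\}$ and contains all its real points with $\alpha>0$. The image of (8) contains an open subset of $\mathbb R^6$. Indeed, where all $u_\chi\ne0$, we may use $u_\chi$ and $p_\chi=u_\chi v_\chi$ as coordinates. For generic fixed $p_\chi$, the functions $\sum u_\chi^2$ and $\sum p_\chi^2/u_\chi^2$ have generically independent gradients.

So the image of $\varphi$ is an eleven-dimensional subset of $\{f=0\}$. The quadric $f$ has rank six and is irreducible. Hence $I_{G_Q,1}=(f)$.

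*Positivity.* Let $S=\sum_lx_lx_l^t$, and let $u_l,v_l$ be the quaternions of $x_l$. At $\pi_{G_Q}(S)$ we have $\alpha=\sum|u_l|^2$, $\beta=\sum|v_l|^2$ and $\gamma=\sum\bar u_lv_l$. Thus
$$\alpha f=\sum_l|\alpha v_l-u_l\gamma|^2 .$$
If $S$ is positive definite, then $\alpha>0$ and the $x_l$ span $\mathbb R^{16}$. They cannot all lie in the kernel of the nonzero linear map $x\mapsto\alpha v-u\gamma$. Hence $f>0$.

*Odd powers.* Suppose that $f(\pi_{G_Q}(LL^t))^e$ is SOS. Set all but the first two columns of $L$ to zero, and map these two columns to
$$M=\begin{pmatrix}u_1&v_1\\u_2&v_2\end{pmatrix}\in\mathbb H^{2\times2}.$$
This linear map is onto. Triangularity forces only one entry of the two columns to vanish, and the real coordinates of $M$ are differences of disjoint pairs of entries. Composing with a linear section gives $F^e=\sum_rg_r^2$, where
$$F(M)=(|u_1|^2+|u_2|^2)(|v_1|^2+|v_2|^2)-|\bar u_1v_1+\bar u_2v_2|^2$$
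and the $g_r$ are real forms of degree $2e$. If $Mw=0$ for some nonzero $w\in\mathbb H^2$, then one column of $M$ is a right multiple of the other, so $F(M)=0$.

Let $R\in\mathbb H^{2\times2}$ satisfy $R^2=I$ and $R\ne\pm I$. The matrices $E_\pm=(I\pm R)/2$ are nonzero and annihilate each other, so $F(ME_\pm)=0$. The nonnegative binary quartic $F(\xi ME_++\eta ME_-)$ thus vanishes at $(1,0)$ and $(0,1)$. It must equal $F(M)\xi^2\eta^2$.

Each binary form $g_r(\xi ME_++\eta ME_-)$ is then bounded in absolute value by a multiple of $|\xi\eta|^e$. It has degree $2e$, so it equals $g_r(M)(\xi\eta)^e$. Taking $(\xi,\eta)=(1,-1)$ gives
$$g_r(MR)=-g_r(M)\qquad\text{for all }M.\tag{9}$$
Each of the five factors in
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}0&\mathbf i\\-\mathbf i&0\end{pmatrix}\begin{pmatrix}0&\mathbf j\\-\mathbf j&0\end{pmatrix}\begin{pmatrix}0&\mathbf k\\-\mathbf k&0\end{pmatrix}\begin{pmatrix}1&0\\0&-1\end{pmatrix}=-I$$
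is such a matrix $R$. Five applications of (9) give $g_r(-M)=-g_r(M)$. Since $g_r$ has even degree, it is zero. This contradicts $F(I)=1$. $\square$

### 4.3 Certificates of exponential degree

Theorem 3.1 avoids both obstructions by allowing arbitrary elements of the ideal. We now show that its degree bound must be exponential in $m$. The construction imitates the $k$-ellipse, whose degree is exponential because its equation comes from a sum of $k$ square roots [15].

**Theorem 4.6.** *For all $k,n\ge1$, there is a colored graph $G$ on $4k+n-1$ vertices such that $\mathrm{wmlt}(G)>n$ and every nonzero element of $I_{G,n}$ has degree at least $2^k$.*

*Proof.* *The graph for $n=1$.* Take $k$ disjoint blocks, each with vertices $1,2,3,4$ and edges $12,13,24,14,23$. The vertices $1$ and $2$ of all blocks share one color. Each block has four further classes of its own: the vertex class $\{3,4\}$ and the edge classes $\{12\}$, $\{13,24\}$, $\{14,23\}$.

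In block $j$, use the coordinates
$$(u_j,v_j,y_j,z_j)=(x_1+x_2,\ x_1-x_2,\ x_3+x_4,\ x_3-x_4)/\sqrt2 .$$
After an invertible linear change, the sufficient statistics of one observation are
$$t_0=\sum_{j=1}^k(u_j^2+v_j^2)\qquad\text{and}\qquad\psi(u_j,v_j,y_j,z_j)\ \text{ for }j\in[k],$$
where $\psi(u,v,y,z)=(u^2-v^2,\ y^2+z^2,\ uy,\ vz)$. Viewed as quadratic forms, they span $\mathcal L_G$.

*The threshold.* For a generic observation, let $\rho_j$ and $\sigma_j$ be its values of $y_j/u_j$ and $z_j/v_j$. The quadratic form
$$\sum_j\frac{(y_j-\rho_ju_j)^2+(z_j-\sigma_jv_j)^2}{\rho_j^2+\sigma_j^2}$$
is nonzero, positive semidefinite and vanishes at the observation. In each block, the coefficients of $y_j^2$ and $z_j^2$ agree, and those of $u_j^2$ and $v_j^2$ add up to one. So the form lies in $\mathcal L_G$, and $\mathrm{wmlt}(G)>1$.

*The degree.* The points $p=(\sqrt3,1,1,1)$ and $p'=(1,\mathrm i,\sqrt3,-\mathrm i)$ satisfy
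$$\psi(p)=\psi(p')=(2,2,\sqrt3,1).$$
The Jacobian determinant of $\psi$ is $-4(u^2z^2+v^2y^2)$, which is nonzero at both points. The function $u^2+v^2$ equals $4$ at $p$ and $0$ at $p'$.

Choose $2^{j/2}p$ or $2^{j/2}p'$ independently in each block $j$. This gives $2^k$ points of $V_{G,1}$ with distinct values of $t_0$ and the same remaining $4k$ coordinates. By the inverse function theorem, there are also $2^k$ such points over every nearby value of those coordinates. If $f\in I_{G,1}$ has degree less than $2^k$ in $t_0$, its coefficients as a polynomial in $t_0$ therefore vanish on an open subset of $\mathbb C^{4k}$. Hence $f=0$.

*From $n$ to $n+1$.* Let $G$ have the stated properties for $n$. Obtain $G'$ by adding a vertex adjacent to all others, where the new vertex and each new edge get their own colors. A generic sample of size $n+1$ has the same column span as a matrix
$$X'=\begin{pmatrix}1&0\\u&X\end{pmatrix},$$
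where $X$ has $n$ columns. If $K$ is a nonzero PSD stress of $X$, then $(-u\ \ I)^tK(-u\ \ I)$ is one of $X'$. So $\mathrm{wmlt}(G')>n+1$.

Let $f\in I_{G',n+1}$ be nonzero and, without loss of generality, homogeneous. The sufficient statistics of $X'$ are $(1,\,2u,\,\pi_G(uu^t)+\varphi(X))$. For some real $u$, the polynomial $t\mapsto f(1,2u,\pi_G(uu^t)+t)$ is nonzero. It lies in $I_{G,n}$ and has degree at most $\deg f$. Thus $\deg f\ge2^k$. $\square$

**Corollary 4.7.** *Let $D(m,n)$ be the least $D$ such that every colored graph with at most $m$ vertices and $\mathrm{wmlt}(G)>n$ has a certificate of degree at most $D$ in $I_{G,n}$. For $m\ge n+3$,*
$$2^{\lfloor(m-n+1)/4\rfloor}\le D(m,n)\le2^{mn+1}.$$
*In particular, $D(m,n)=2^{\Theta(m)}$ for each fixed $n$.*

*Proof.* Combine Theorems 3.1 and 4.6. $\square$

## 5 Discussion

The nonexistence criterion of [12, Lemma 3.11] is exact, so the elimination ideals and the cone of sufficient statistics determine the weak threshold. The losses come from restricting the search to essential generators and their SOS decompositions.

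Our results bear on the two algebraic improvements proposed in [12, Section 5]. The first is to compute the ideal numerically. By Theorem 4.6, any method that outputs a nonzero element of the ideal must sometimes output one of exponential degree. The second is to use positivity certificates beyond SOS. Theorem 4.5 shows that these can gain something, already for a quadric. Theorem 4.3 shows that even an exact positivity test is insufficient when it is applied only to essential generators.

Several questions remain open.

- **Direction for future work 1.** Decide whether the factor $\sqrt{m/2}$ in Theorem 4.3 has the largest possible order. In particular, can a graph with no nonzero stress field for one observation have weak threshold linear in $m$?
- **Direction for future work 2.** Determine which of the three obstructions occur for uncolored graphs.
- **Direction for future work 3.** Find the growth of $D(m,n)$ when $n$ grows with $m$, and bound the degree of SOS certificates. Our upper bound concerns certificates only, since the proof of Theorem 3.1(4) does not control degrees.
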